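\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Comment}
\newtheorem{example}{Example}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\vomega}{{\boldsymbol{\omega}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\rfss}{\texttt{RFSS}}
\newcommand{\leaves}{\mathtt{Leaves}}
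\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Random Features for Compositional Kernels\\ on Spheres of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Frostig, Gupta and Singer gave a sparse random feature scheme (RFS)
for compositional kernels, with a learning bound proportional to the largest
value that a feature can take. For inputs on spheres $\sphere^{d-1}$ with
$d\ge3$, this value is exponential in the degree of the kernel, and it is
infinite for ReLU kernels. For every $d$ and every computation skeleton, we
construct an unbiased RFS with which $m$ examples and $q$ features give excess
risk at most $\rho B(2/\sqrt m+\sqrt{3/q})$, for convex $\rho$-Lipschitz losses
and comparators of norm $B$. The features are as sparse as the original ones.
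Their cost is polynomial in $d$ and linear in the degree, whereas earlier
sketches of comparable accuracy are at least quadratic in the degree. A second
scheme is bounded by $O(d\sqrt{\log d})$ for all skeletons. Both schemes
multiply the inputs in the spin group and pass to a scalar only at the end.
\end{abstract}

\section{Introduction}
Kernel methods turn nonlinear prediction into a convex problem, and their
success depends on how well the kernel reflects the structure of the data.
Compositional kernels~\cite{ChoSaul,Mairal,DFS} encode such structure by
alternating local averages and nonlinear maps along a graph, called a skeleton,
much as a neural network does. Their inputs are typically tuples of unit
vectors in $\reals^d$, such as normalized pixels or patches.

Random features~\cite{RR} replace the kernel matrix by an explicit embedding.
Daniely, Frostig, Gupta and Singer~\cite{DFGS} gave a procedure, \rfss, that
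produces such features for any skeleton $\cs$. Each feature is a product of
base features, and the expected number of factors is a quantity $\cc(\cs)$ that
equals one for ReLU skeletons of any depth. Their main guarantee
\cite[Thm.~5]{DFGS} bounds the excess risk, relative to functions of norm $B$,
by
\begin{equation}\label{eq:old}
 \frac{\sqrt8\,\rho BC}{\sqrt m}+\frac{\rho BC}{\sqrt q}\,.
\end{equation}
Here $\rho$ is the Lipschitz constant of the loss, $m$ and $q$ are the numbers
of examples and features, and $C$ is a uniform bound on the features. They also
proved that base features on $\sphere^{d-1}$ must reach $\sqrt{d/2}$. For
$d\ge3$ the value of $C$ is therefore exponential in the number of factors, and
for ReLU skeletons it is infinite.

We give a different scheme for the same kernels. For every $d$ and every
skeleton, it replaces~\eqref{eq:old} by
\begin{equation}\label{eq:new}
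 \frac{2\rho B}{\sqrt m}+\frac{\sqrt3\,\rho B}{\sqrt q}\,.
\end{equation}
In expectation, a feature still reads at most $\cc(\cs)$ inputs and takes
$O(d^2\cc(\cs)+d^3\log d)$ operations to evaluate (Theorem~\ref{thm:main}). We
also show that the constant $C$ itself need not depend on the skeleton. It can
always be made $O(d\sqrt{\log d})$, and for $d=4$ and $d=8$ it can be made equal
to the lower bound $\sqrt{d/2}$ (Theorem~\ref{thm:norm}).

Refined analyses of learning with random features~\cite{Bach,Rudi,LiTon} assume
bounded features or sample according to the data, so they do not
give~\eqref{eq:new}. The closest constructions are oblivious sketches for a
product of $l$ inner products. The sketches of~\cite{Kar,Pham} have variance of
order $3^l/q$, which complex variants reduce to $2^l/q$~\cite{Wacker,Sharma}.
Ahle et al.~\cite{Ahle} removed the exponential dependence. For error $\epsilon$
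they use $O(l/\epsilon^2)$ coordinates and time $\tilde O(l^2/\epsilon^2+ld)$.
Gaussian tensor trains~\cite{Rakhshan} have constant variance per feature when
their rank is proportional to $l$. Recent work~\cite{Cazeaux,Camano} sharpens
their analysis, and \cite{Camano} shows that this rank, which costs $dl^3$ per
feature, is necessary for them. All these costs are at least quadratic in $l$.
This matters for skeletons, because a single ReLU node already has a degree with
infinite second moment. Layer-by-layer approximations~\cite{DFS,Zandieh} avoid
high degrees, but they are biased and read the whole input. To our knowledge,
the scheme below is the first with constant variance whose cost is linear in $l$
and polynomial in $d$.

The paper proceeds as follows. Sec.~\ref{sec:back} collects the facts we need
about the spin group. In Sec.~\ref{sec:rfs} we prove a learning bound for
arbitrary schemes in which a fourth moment takes the place of $C$. In
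Sec.~\ref{sec:basic} we treat the spin group as a basic space and construct two
schemes for it, one fast and one bounded. Sec.~\ref{sec:comp} reduces every
skeleton to this one space and derives the main results. In
Sec.~\ref{sec:eval} we prove that \rfss\ can converge only logarithmically for
ReLU on $\sphere^2$, and that the dependence of~\eqref{eq:new} on $q$ is optimal.

The construction draws on ideas from other areas. Quaternions and Clifford
algebras were used to reduce the variance of estimators of the
permanent~\cite{Barvinok,Chien}. Quaternion and octonion multiplication are
known to give tensors of minimal spectral norm~\cite{LiTensor}. Computing with
spin group elements through $d\times d$ matrices is the principle behind the
simulation of free fermions~\cite{Valiant,Terhal}. Our results have two
limitations. The sketch of~\cite{Ahle} remains faster for degrees below roughly
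$d^2$, and we do not know how to make the bounded scheme run in time polynomial
in $d$.

\section{Background and notation}\label{sec:back}
We use the conventions of~\cite{DFGS}. Hilbert spaces are real, with
$\inner{z,z'}=\mathrm{Re}(z\overline{z'})$ on $\complex$, and $\torus$ is the
unit circle in $\complex$. Kernels are normalized, that is, $k(\x,\x)=1$. The
kernel space $\ch_k$ is the completion of the span of the functions
$k(\cdot,\x)$, and $|f(\x)|\le\|f\|$ for $f\in\ch_k$. If
$k(\x,\x')=\inner{\phi(\x),\phi(\x')}$, then $\inner{v,\phi(\cdot)}$ belongs to
$\ch_k$ and has norm at most $\|v\|$. A function in the kernel space of a
restriction of $k$ extends to a function in $\ch_k$ of the same norm.
Throughout, $d\ge2$. Running times count exact operations on real numbers.

The {\em Clifford algebra} is the real associative algebra generated by the
standard basis $e_1,\ldots,e_d$ of $\reals^d$, subject to
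\[
 uv+vu=2\inner{u,v}\qquad(u,v\in\reals^d)\,.
\]
The increasing products $e_J=\prod_{j\in J}e_j$, $J\subseteq[d]$, form a basis,
which we declare orthonormal. We write $a=\sum_Ja_Je_J$ and
$\tau(a)=a_\emptyset$, and let $a\mapsto\tilde a$ be the linear map that
reverses products of vectors. Then $\tau(ab)=\tau(ba)$ and
$\inner{a,b}=\tau(\tilde ab)$. The elements $e_J$ with $|J|$ even span a
subalgebra $\ca$ of dimension $2^{d-1}$.

The {\em spin group} $G\subset\ca$ consists of the products of an even number of
unit vectors. Every $g\in G$ satisfies $g^{-1}=\tilde g$, so $\|g\|=1$ and
multiplication by $g$ on either side is an isometry. The group $G$ is compact,
and $O_gv=gvg^{-1}$ defines a continuous homomorphism $g\mapsto O_g$ from $G$
onto $SO(d)$ with kernel $\{\pm1\}$ \cite[Ch.~I]{Lawson}. For unit vectors $u,v$
we have $O_{uv}=F_uF_v$, where $F_u=I-2uu^\top$.

For $s\in\{\pm1\}^d$, the substitution $e_j\mapsto s_je_j$ extends to an
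automorphism $a\mapsto a^s$. It preserves $\tau$, the Haar measure on $G$ and
the uniform measure on $\sphere^{d-1}$, and it multiplies $e_J$ by
$\prod_{j\in J}s_j$. Averaging over $s$ shows that a bilinear form invariant
under all these {\em sign changes} is diagonal in the basis $(e_J)$.

The identities in the next lemma are classical, and we include their proof.

\begin{lemma}\label{lem:spin}
Let $g\in G$.
\begin{enumerate}
\item[(a)] $g$ is a product of $2\lfloor d/2\rfloor$ unit vectors.
\item[(b)] $\tau(g)^2=2^{-d}\det(I+O_g)$.
\item[(c)] If $I+O_g$ is invertible, then
$\tau(guv)=2\tau(g)\inner{u,(I+O_g)^{-1}v}$ for all $u,v\in\reals^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
For orthonormal $b,b'$, the element
$b(\cos\theta\,b+\sin\theta\,b')=\cos\theta+\sin\theta\,bb'$ rotates their plane
by $-2\theta$. Every matrix in $SO(d)$ is a product of rotations in orthogonal
planes. Hence, for some orthonormal basis $b_1,\ldots,b_d$,
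\[
 g=\prod_{j\le d/2}(\cos\theta_j+\sin\theta_j\,b_{2j-1}b_{2j})\,,
\]
where a sign can be absorbed by adding $\pi$ to $\theta_1$. This gives (a). A
cyclic shift negates a nonempty even product of distinct $b_j$, so $\tau$
vanishes on such products and $\tau(g)=\prod_j\cos\theta_j$. Each plane
contributes $4\cos^2\theta_j$ to $\det(I+O_g)$, and for odd $d$ the remaining
line contributes $2$. This gives (b). For (c), write $v=w+gwg^{-1}$. By
cyclicity $\tau(gu\,gwg^{-1})=\tau(gwu)$, and therefore
$\tau(guv)=\tau(g(uw+wu))=2\tau(g)\inner{u,w}$.
\end{proof}

\section{Random feature schemes}\label{sec:rfs}
A {\em random feature scheme} (RFS) for a kernel $k$ on $\cx$ is a measurable
function $\psi:\Omega\times\cx\to\complex$, together with a probability measure
on $\Omega$, for which
\[
 k(\x,\x')=\E_\omega\psi(\omega,\x)\overline{\psi(\omega,\x')}\,.
\]
Its {\em norm} is $\|\psi\|=\sup_{\omega,\x}|\psi(\omega,\x)|$, and it is
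{\em norm-efficient} if $\|\psi\|=1$. Independent samples
$\vomega=(\omega_1,\ldots,\omega_q)$ define the embedding
$\Psi_\vomega(\x)=q^{-1/2}(\psi(\omega_i,\x))_{i=1}^q$.

For a finite real combination $f=\sum_j\alpha_jk(\cdot,\x_j)$, let
$\check f(\omega)=\sum_j\alpha_j\psi(\omega,\x_j)$. Then
\begin{equation}\label{eq:check}
 \E_\omega|\check f(\omega)|^2=\|f\|^2\,,\qquad
 \E_\omega\inner{\check f(\omega),\psi(\omega,\x)}=f(\x)\,.
\end{equation}
We define the {\em moment norm} $\kappa(\psi)$ as the least $\kappa$ such that,
for all such $f$ and all $\x$,
\begin{equation}\label{eq:kappa}
 \E_\omega|\check f(\omega)|^2\,|\psi(\omega,\x)|^2
 \le\kappa^2\,\E_\omega|\check f(\omega)|^2\,.
\end{equation}
Conditions of this type appear in the analysis of least
squares~\cite{BachMoulines}. We always have $\kappa(\psi)\le\|\psi\|$. Fix an RFS
with $\kappa=\kappa(\psi)<\infty$, and let
$f_\vomega(\x)=\frac1q\sum_i\inner{\check f(\omega_i),\psi(\omega_i,\x)}$. This
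is an average of independent terms with mean $f(\x)$, so~\eqref{eq:kappa} yields
the following bound.

\begin{lemma}[Function Approximation]\label{lem:apx}
For $f$ as above and every $\x\in\cx$,
$\E_\vomega|f_\vomega(\x)-f(\x)|^2\le\kappa^2\|f\|^2/q$.
\end{lemma}
\noindent
In particular, $\inner{\Psi_\vomega(\x),\Psi_\vomega(\x')}$ estimates
$k(\x,\x')$ with variance at most $\kappa^2/q$.

We turn to learning. Let $\ell:\reals^t\times\cy\to\reals_+$ be convex and
$\rho$-Lipschitz in its first argument. (Convexity is also required by the
result on which \cite[Thm.~5]{DFGS} rests.) Let $S$ consist of $m$ independent
examples $(\x_i,y_i)$ from a distribution $\cd$, and write
$L_\cd(\f)=\E_{(\x,y)\sim\cd}\ell(\f(\x),y)$. For $V\in\complex^{t\times q}$, let
$V\Psi_\vomega(\x)\in\reals^t$ list the inner products of the rows of $V$ with
$\Psi_\vomega(\x)$. The learner returns $\hat\f_\vomega=V_S\Psi_\vomega$, where
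$V_S$ minimizes
\[
 L^\lambda_S(V)=\frac1m\sum_{i=1}^m\ell(V\Psi_\vomega(\x_i),y_i)
 +\lambda\|V\|_F^2\,,\qquad\lambda>0\,.
\]
For $\f=(f_1,\ldots,f_t)\in\ch_k^t$ we put $\|\f\|^2=\sum_j\|f_j\|^2$.

\begin{theorem}[Learning with Unbounded Features]\label{thm:learn}
For every $\f^\star\in\ch_k^t$,
\[
 \E_\vomega\E_SL_\cd(\hat\f_\vomega)\le L_\cd(\f^\star)+\lambda\|\f^\star\|^2
 +\frac{\rho^2}{\lambda m}+\frac{\kappa\rho\|\f^\star\|}{\sqrt q}\,.
\]
In particular, for $B>0$ and $\lambda=\rho/(B\sqrt m)$,
\[
 \E_\vomega\E_SL_\cd(\hat\f_\vomega)\le
 \inf_{\|\f^\star\|\le B}L_\cd(\f^\star)
 +\frac{2\rho B}{\sqrt m}+\frac{\kappa\rho B}{\sqrt q}\,.
\]
\end{theorem}
\noindent
This bound is smaller than~\eqref{eq:old} for every scheme. Its sample term does
not depend on the scheme at all.

\begin{proof}
We use a stability argument~\cite{Bousquet} in which the Lipschitz constant
depends on the example. Assume $L_\cd(\f^\star)<\infty$, and let
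$M_\vomega=\E_\x\|\Psi_\vomega(\x)\|^2$. Since $\E_\vomega M_\vomega=1$, we may
fix $\vomega$ with $M_\vomega<\infty$. For $z=(\x,y)$, the function
$\ell_z(V)=\ell(V\Psi_\vomega(\x),y)$ is convex and Lipschitz with constant
$\rho_z=\rho\|\Psi_\vomega(\x)\|$.

Let $U_i$ minimize $L_S^\lambda-\ell_{z_i}/m$. Both this objective and
$L_S^\lambda$ are $2\lambda$-strongly convex, so
\[
 2\lambda\|U_i-V_S\|_F^2\le\frac{\ell_{z_i}(U_i)-\ell_{z_i}(V_S)}{m}\,,
 \qquad\text{whence}\qquad
 \|U_i-V_S\|_F\le\frac{\rho_{z_i}}{2\lambda m}\,.
\]
Let $z\sim\cd$ be a fresh example. As $U_i$ is independent of $z_i$, we have
$\E\ell_z(U_i)=\E\ell_{z_i}(U_i)$. Therefore
\[
 \E\ell_z(V_S)\le\E\ell_{z_i}(V_S)
 +\frac{\E\rho_z\rho_{z_i}+\E\rho_{z_i}^2}{2\lambda m}
 \le\E\ell_{z_i}(V_S)+\frac{\rho^2M_\vomega}{\lambda m}\,.
\]
Averaging over $i$ and using the optimality of $V_S$, we get for every $V$ that
does not depend on $S$,
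\begin{equation}\label{eq:stab}
 \E_SL_\cd(\hat\f_\vomega)\le L_\cd(V\Psi_\vomega)+\lambda\|V\|_F^2
 +\frac{\rho^2M_\vomega}{\lambda m}\,.
\end{equation}
The risk is $\rho$-Lipschitz on $\ch_k^t$, so by density we may assume that each
$f^\star_j$ is a finite combination. Take
$V_{ji}=\check f^\star_j(\omega_i)/\sqrt q$. Then
$\E_\vomega\|V\|_F^2=\|\f^\star\|^2$ by~\eqref{eq:check}. By
Lemma~\ref{lem:apx} and Jensen's inequality,
$\E_\vomega\|V\Psi_\vomega(\x)-\f^\star(\x)\|\le\kappa\|\f^\star\|/\sqrt q$ for
every $\x$. Taking the expectation of~\eqref{eq:stab} over $\vomega$ completes
the proof.
\end{proof}

\section{Random feature schemes for basic spaces}\label{sec:basic}
We first specify the base kernels that we allow. A kernel is
{\em $d$-spherical} if there is a random map
$\phi(\xi,\cdot):\cx\to\sphere^{d-1}$ with
$k(\x,\x')=\E_\xi\inner{\phi(\xi,\x),\phi(\xi,\x')}$. Such a kernel is also
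$d'$-spherical for every $d'\ge d$.

\begin{example}[Norm-efficient kernels]
A norm-efficient RFS can be taken to have values in $\torus=\sphere^1$, so its
kernel is $2$-spherical. This covers the binary, circular, categorical and
Gaussian base kernels of~\cite{DFGS}.
\end{example}

\begin{example}[Spheres]\label{ex:sphere}
The inner product on $\sphere^{d-1}$ is $d$-spherical, with $\phi$ the identity.
It has the RFS $\sqrt{d/2}\,(x_j\pm ix_{j+1})$, where $j$ and the sign are
uniform and indices are cyclic. Its norm is $\sqrt{d/2}$, and no RFS for this
kernel has a smaller norm \cite[Example~5, Thm.~6]{DFGS}.
\end{example}

The remainder of the section concerns one further space, the spin group $G$ with
the kernel $\inner{g,g'}$. Since $G$ lies on the unit sphere of $\ca$,
Example~\ref{ex:sphere} applies to it, but gives a norm exponential in $d$. We
obtain much better schemes from the group structure. Both use the following
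inequality. If $\zeta_r\in\torus$ are independent with $\E\zeta_r=\E\zeta_r^2=0$,
then for real $\alpha_r,\beta_r$,
\begin{equation}\label{eq:phase}
 \E\Big|\sum_r\zeta_r\alpha_r\Big|^2\Big|\sum_r\zeta_r\beta_r\Big|^2
 =\|\alpha\|^2\|\beta\|^2+\inner{\alpha,\beta}^2-\sum_r\alpha_r^2\beta_r^2
 \le2\|\alpha\|^2\|\beta\|^2\,.
\end{equation}

\paragraph{A fast scheme.}
Let $\chi=2^{(d-1)/2}\tau$, and let $R=O(d\log d)$ be the least positive integer
with $R\ge d(1+\ln2R)$. Draw, independently, $h$ from the Haar measure on $G$,
uniform unit vectors $u_1,v_1,\ldots,u_R,v_R$, and uniform phases
$\zeta_1,\ldots,\zeta_R\in\torus$. Omitting these variables from the notation,
we define for $a\in\ca$
\begin{equation}\label{eq:fast}
 \varphi(a)=\frac1{\sqrt R}\sum_{r=1}^R\zeta_r\,\chi(h\,a\,p_r)\,,
 \qquad p_r=u_1v_1\cdots u_rv_r\,.
\end{equation}

\begin{theorem}\label{thm:fast}
The map $\varphi$ is an RFS for $G$ with $\kappa(\varphi)\le\sqrt3$. For every
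$g\in G$ given as a product of $l$ unit vectors, $\varphi(g)$ can be computed,
with probability one, in $O(d^2l+d^3\log d)$ operations.
\end{theorem}
\noindent
The proof rests on two moment computations. The second uses the character method
for moments of characteristic polynomials~\cite{Bump}.

\begin{lemma}\label{lem:second}
For $a,b\in\ca$ we have $\E\chi(ha)\chi(hb)=\inner{a,b}$.
\end{lemma}
\begin{proof}
The left side is invariant under sign changes, so it is diagonal. Each even
$e_J$ lies in $G$, so by Haar invariance the $2^{d-1}$ diagonal entries are
equal. Their sum is $2^{d-1}\E\|h\|^2=2^{d-1}$.
\end{proof}

\begin{lemma}\label{lem:fourth}
Let $j\ge0$, and let $p$ be a product of $2j$ independent uniform unit vectors,
independent of $h$. For every $b\in\ca$,
\[
 \E\,\chi(h)^2\chi(hbp)^2\le\Big(1+\frac d{4j+2}\Big)\|b\|^2\,.
\]
\end{lemma}
\begin{proof}
The left side is a quadratic form in $b$ that is invariant under sign changes.
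It thus suffices to consider $b=e_J\in G$. Put $U=O_bO_p$. By
Lemma~\ref{lem:spin}(b),
\[
 \E_h\chi(h)^2\chi(hbp)^2
 =\frac14\E_{H\sim SO(d)}\det(I+H)\det(I+HU)
 =\frac12\E_{H\sim O(d)}\det(I+H)\det(I+HU)\,,
\]
where the last step uses that $\det(I+H)=0$ when $\det H=-1$.

Expand $\det(I+H)=\sum_{i=0}^d\tr\Lambda^iH$ in exterior powers. The
representations $\Lambda^i$ of $O(d)$ are irreducible over $\complex$ and
pairwise inequivalent. Indeed, diagonal sign matrices act on their standard
basis vectors by distinct characters, and permutation matrices act transitively,
up to sign, on the basis vectors of each degree. By Schur orthogonality, the
expression above equals $\frac12\sum_i\tr(\Lambda^iU)/\binom di$.

For a uniform unit vector $u$, the matrix $\E\Lambda^iF_u$ commutes with $O(d)$
and is therefore scalar. Its trace is $\binom{d-1}{i}-\binom{d-1}{i-1}$, so the
scalar is $1-2i/d$. Averaging over $p$ and using
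$|\tr\Lambda^iO_b|\le\binom di$, we obtain (with $0^0=1$)
\[
 \E\,\chi(h)^2\chi(hbp)^2\le\frac12\sum_{i=0}^d\Big(1-\frac{2i}d\Big)^{2j}
 \le1+\frac12\int_0^d\Big(1-\frac{2y}d\Big)^{2j}dy=1+\frac d{4j+2}\,.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Averaging over the phases and then over $h$ gives
\[
 \E\varphi(a)\overline{\varphi(b)}=\frac1R\sum_r\E\inner{ap_r,bp_r}
 =\inner{a,b}\,,
\]
so $\varphi$ is an RFS. As $\varphi$ is linear, the bound on $\kappa$ follows
once we show that $\E|\varphi(a)|^2|\varphi(g)|^2\le3\|a\|^2$ for all $a\in\ca$
and $g\in G$.

Fix $r,r'\in[R]$, and put $h'=p_rhg$, $b=g^{-1}a$ and $p=p_{r'}p_r^{-1}$. By
cyclicity,
\[
 \chi(hgp_r)=\chi(h')\,,\qquad\chi(hap_{r'})=\chi(h'bp)\,.
\]
Conditionally on all the unit vectors, $h'$ is Haar distributed, so it is
independent of $p$. If $r'\ge r$, then $p$ is the product of the images of
$u_{r+1},v_{r+1},\ldots,u_{r'},v_{r'}$ under $O_{p_r}$, and these images are
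independent and uniform. If $r'<r$, then $p$ is the reversal of such a product.
Thus Lemma~\ref{lem:fourth} applies with $j=|r-r'|$ and $\|b\|=\|a\|$. Together
with~\eqref{eq:phase}, it gives
\[
 \E|\varphi(a)|^2|\varphi(g)|^2
 \le\frac{2\|a\|^2}{R^2}\sum_{r,r'}\Big(1+\frac d{4|r-r'|+2}\Big)
 \le\Big(2+\frac{d(1+\ln2R)}R\Big)\|a\|^2\le3\|a\|^2\,.
\]

It remains to evaluate $\varphi(g)$. We sample $O_h$ by orthonormalizing a
Gaussian matrix and negating one column if the determinant is negative. By
Lemma~\ref{lem:spin}(b), $\chi(h)=\pm\sqrt{\det(I+O_h)/2}$ with a uniform sign.
We then multiply $h$ on the right by the factors of $g$ and of $p_R$, two at a
time. For the current product $w$ we keep only $\chi(w)$, $O_w$ and
$(I+O_w)^{-1}$, and initializing these takes $O(d^3)$ operations. Each $w$ is
Haar distributed, and $\det(I+H)$ is a nonzero analytic function on the
connected group $SO(d)$. Hence all the inverses exist almost surely.

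Lemma~\ref{lem:spin}(c) updates $\chi(w)$. The matrix
$O_{wuv}-O_w=O_w(F_uF_v-I)$ has rank at most two, so the Woodbury formula updates
the inverse in $O(d^2)$ operations. There are $l/2+R$ steps, and the last $R$
values of $\chi(w)$ are the terms of~\eqref{eq:fast}.
\end{proof}

\paragraph{A bounded scheme.}
By Lemma~\ref{lem:spin}(a), a bound on products of at most $d$ vectors holds on
all of $G$. Such a bound follows from the net argument used for random
tensors~\cite{Tomioka}.

\begin{theorem}\label{thm:bounded}
There is an RFS $\varphi'$ for $G$ with $\kappa(\varphi')\le\sqrt3$ and
$|\varphi'(1)|=1$, such that $|\varphi'(g)|^2\le12\,ld\ln5d$ whenever $g\in G$
is a product of $l$ unit vectors and $2\le l\le d$. In particular,
$\|\varphi'\|\le4d\sqrt{\ln5d}$.
\end{theorem}
\begin{proof}
Let $W_J=(\epsilon_J+i\epsilon'_J)/\sqrt2$, where $\epsilon_J,\epsilon'_J$ are
independent uniform signs, and let $\varphi'(a)=\sum_JW_Ja_J$. For $g\in G$,
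Hoeffding's inequality gives $\Pr(|\varphi'(g)|>y)\le4e^{-y^2/2}$.

Fix an even $l$ with $2\le l\le d$, and let $M_l$ be the maximum of
$|\varphi'(w_1\cdots w_l)|$ over unit vectors $w_j$. The sphere has a
$\frac1{2l}$-net of at most $(5l)^d$ points. By multilinearity, moving every
$w_j$ to the net changes the value by at most $M_l/2$. Hence $M_l$ is at most
twice the maximum over the net. A union bound with $y^2=3ld\ln5l$ gives
\[
 \Pr\big(M_l^2>12\,ld\ln5l\big)\le4(5l)^{-ld/2}\le4\cdot10^{-l}\,.
\]
So the event $E$ that $M_l^2\le12\,ld\ln5l$ for all these $l$ has probability at
least $0.95$.

Our scheme draws $W$ conditioned on $E$. Sign changes preserve products of $l$
unit vectors, so the conditional law is invariant under
$W_J\mapsto(\prod_{j\in J}s_j)W_J$. Consequently
$\E[W_J\overline{W_K}\mid E]=0$ for $J\ne K$. Since $|W_J|=1$, the conditioned
scheme is an RFS for $G$, without any bias. Finally,~\eqref{eq:phase} gives
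$\kappa(\varphi')^2\le2/\Pr(E)<3$.
\end{proof}

\begin{remark}[Tensors of small spectral norm]
Fix $W\in E$ and let
$T(w_1,\ldots,w_n)=\sqrt2\,\mathrm{Re}\,\varphi'(w_1\cdots w_n)$, with a final
factor $e_1$ if $n$ is odd. This real tensor of order $n$ has entries $\pm1$ and
spectral norm at most $5d\sqrt{\ln5d}$, for every $n$. The least ratio of
spectral to Frobenius norm in $(\reals^d)^{\otimes n}$ is known to be
$K\,d^{-(n-1)/2}$ with $1\le K\le10\sqrt{n\ln n}$ for $n\ge3$
\cite[Thm.~1.1]{Kozhasov}. The tensor $T$ shows that also $K\le5\sqrt{d\ln5d}$.
\end{remark}

\section{Compositional random feature schemes}\label{sec:comp}
The procedure \rfss\ turns each input into a scalar and then multiplies the
scalars, losing a constant factor each time. We multiply first, inside $G$,
where lengths are preserved exactly. The following two lemmas justify this
order.

\begin{lemma}\label{lem:mul}
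Let $w_j,w'_j\in\sphere^{d-1}$ for $j\in[l]$, and let
$s_1,\ldots,s_l\in\{\pm1\}^d$ be independent and uniform. Put
$g=w_1^{s_1}\cdots w_l^{s_l}$ and $g'=(w'_1)^{s_1}\cdots(w'_l)^{s_l}$, appending
a factor $e_1$ to both if $l$ is odd. Then $g,g'\in G$ and
$\E\inner{g,g'}=\prod_j\inner{w_j,w'_j}$.
\end{lemma}
\begin{proof}
For vectors $u,v$ we have
$\E_su^sv^s=\sum_i\inner{u,e_i}\inner{v,e_i}e_i^2=\inner{u,v}$. The two middle
factors of $\tilde gg'$ are $w_1^{s_1}(w'_1)^{s_1}$, and averaging over $s_1$
replaces them by the scalar $\inner{w_1,w'_1}$. Continue with $s_2,\ldots,s_l$,
use $e_1^2=1$, and apply $\tau$.
\end{proof}

\begin{lemma}\label{lem:compose}
Let $\Gamma:\cx\to G$ be a random map with
$k(\x,\x')=\E\inner{\Gamma(\x),\Gamma(\x')}$, and let $\varphi$ be any RFS for
$G$, sampled independently. Then $\psi=\varphi\circ\Gamma$ is an RFS for $k$ with
$\|\psi\|\le\|\varphi\|$ and $\kappa(\psi)\le\kappa(\varphi)$.
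\end{lemma}
\begin{proof}
The bound on the norm is immediate. For the other two claims, condition on
$\Gamma$, apply the definition of an RFS and~\eqref{eq:kappa} to $\varphi$, and
average over $\Gamma$.
\end{proof}

\paragraph{From skeletons to the spin group.}
A {\em skeleton} $\cs$~\cite{DFS,DFGS} is a finite directed acyclic graph with
one output node. Its input nodes $i\in[n]$ carry base kernels $k^i$ on spaces
$\cx_i$, and $\cx=\cx_1\times\cdots\times\cx_n$. Every other node $v$ has a set
$\mathrm{in}(v)$ of predecessors and a conjugate activation
$\hat\sigma_v(y)=\sum_ja^v_jy^j$, whose coefficients are nonnegative and sum to
one. At an input node we set $k_i(\x,\x')=k^i(x_i,x'_i)$ and $\cc_i=1$. At any
other node,
\[
 k_v=\hat\sigma_v\Big(\frac{\sum_{u\in\mathrm{in}(v)}k_u}{|\mathrm{in}(v)|}\Big)
 \,,\qquad
 \cc_v=\hat\sigma_v'(1)\,
 \frac{\sum_{u\in\mathrm{in}(v)}\cc_u}{|\mathrm{in}(v)|}\,.
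\]
The kernel $k_\cs$ and the complexity $\cc(\cs)$ are the values at the output
node.

We keep the recursion of \rfss, which we call $\leaves$. At an input node it
returns that node. At any other node $v$ it draws $j$ with probability $a^v_j$,
calls itself on $j$ independent uniform predecessors, and concatenates the
results. By induction on the nodes, the list $(i_1,\ldots,i_l)$ returned at the
output node satisfies
\begin{equation}\label{eq:leaves}
 k_\cs(\x,\x')=\E\prod_{j=1}^lk^{i_j}(x_{i_j},x'_{i_j})\,,\qquad
 \E\,l=\cc(\cs)\,.
\end{equation}
From this list, \rfss\ returns a product of $l$ independent base features.
Algorithm~\ref{alg:spin} describes our feature, for base kernels that are
$d$-spherical with maps $\phi^i$.

\begin{algorithm}[ht]
\caption{A spin feature for the skeleton $\cs$}\label{alg:spin}
\begin{algorithmic}
\STATE {\bf Sampling.} Draw $(i_1,\ldots,i_l)$ by running $\leaves$ at the output
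 node
\STATE For each $j\in[l]$, draw a parameter $\xi_j$ for $\phi^{i_j}$ and signs
 $s_j\in\{\pm1\}^d$
\STATE Draw $H\in SO(d)$, $\epsilon\in\{\pm1\}$ and $(u_r,v_r,\zeta_r)_{r\le R}$
 uniformly
\STATE {\bf Evaluation at $\x$.} Let $w_j=\phi^{i_j}(\xi_j,x_{i_j})$ for
 $j\in[l]$
\STATE List $w_1^{s_1},\ldots,w_l^{s_l}$, then $e_1$ if $l$ is odd, then
 $u_1,v_1,\ldots,u_R,v_R$
\STATE Set $O\leftarrow H$ and $c\leftarrow\epsilon\sqrt{\det(I+H)/2}$
\FOR{the listed vectors $u,v$, taken two at a time}
 \STATE $c\leftarrow2c\,\inner{u,(I+O)^{-1}v}$, then $O\leftarrow OF_uF_v$
\ENDFOR
\STATE Return $R^{-1/2}\sum_r\zeta_rc_r$, where $c_1,\ldots,c_R$ are the last $R$
 values of $c$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Learning with Compositional Features]\label{thm:main}
Let $\cs$ be any skeleton with $d$-spherical base kernels.
Algorithm~\ref{alg:spin} defines an RFS $\psi$ for $k_\cs$ with
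$\kappa(\psi)\le\sqrt3$. For every convex $\rho$-Lipschitz loss, every $\cd$ and
every $B>0$, the choice $\lambda=\rho/(B\sqrt m)$ gives
\[
 \E_\vomega\E_SL_\cd(\hat\f_\vomega)\le
 \inf_{\f^\star\in\ch^t_{k_\cs},\ \|\f^\star\|\le B}L_\cd(\f^\star)
 +\frac{2\rho B}{\sqrt m}+\frac{\sqrt3\,\rho B}{\sqrt q}\,.
\]
In expectation, evaluating a feature takes $\cc(\cs)$ calls to base maps and
$O(d^2\cc(\cs)+d^3\log d)$ further operations.
\end{theorem}
\begin{proof}
Let $\Gamma(\x)=w_1^{s_1}\cdots w_l^{s_l}$, followed by $e_1$ if $l$ is odd. By
Lemma~\ref{lem:mul}, the independence of the $\xi_j$, and~\eqref{eq:leaves}, we
have $\E\inner{\Gamma(\x),\Gamma(\x')}=k_\cs(\x,\x')$. The algorithm computes
$\varphi(\Gamma(\x))$ for the scheme~\eqref{eq:fast}. The claims now follow from
Lemma~\ref{lem:compose}, Theorems~\ref{thm:fast} and~\ref{thm:learn}, and
$\E\,l=\cc(\cs)$.
\end{proof}

\paragraph{Bounded features.}
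Many results on random features, such as those of~\cite{Rudi}, require a uniform
bound. The same reduction provides one.

\begin{theorem}[Norm of Compositional Features]\label{thm:norm}
Let $\cs$ be any skeleton with $d$-spherical base kernels. Then $k_\cs$ has an
RFS of each of the following kinds.
\begin{enumerate}
\item[(a)] An RFS of norm at most $4d\sqrt{\ln5d}$ and moment norm at most
$\sqrt3$, which makes $\cc(\cs)$ calls to base maps in expectation.
\item[(b)] An RFS of norm at most $4\sqrt{d\,(\cc(\cs)+1)\ln5d}$.
\item[(c)] If $d\le D$ with $D\in\{2,4,8\}$, an RFS of norm at most
$\sqrt{D/2}$, which makes $\cc(\cs)$ calls to base maps and $O(\cc(\cs)+1)$
further operations in expectation.
\end{enumerate}
\end{theorem}
\noindent
By Example~\ref{ex:sphere}, a skeleton with a single node may already require
norm $\sqrt{d/2}$. As bounds over all skeletons, (c) is therefore optimal for
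$d\in\{2,4,8\}$, and (b) is optimal up to $O(\sqrt{\log d})$ when the complexity
is bounded. For unbounded complexity we leave open the gap between $\sqrt{d/2}$
and (a).

\begin{proof}
For (a), compose the map $\Gamma$ above with the scheme $\varphi'$ of
Theorem~\ref{thm:bounded}.

For (b), let $b=\min\{l+1,d\}$. If $l=0$ then $\Gamma(\x)=1$. Otherwise, by its
definition or by Lemma~\ref{lem:spin}(a), $\Gamma(\x)$ is a product of between
$2$ and $b$ unit vectors. In both cases
$|\varphi'(\Gamma(\x))|^2\le12\,bd\ln5d$. Change the sampling distribution by the
density $b/\E b$, and multiply the feature by $\sqrt{\E b/b}$. The kernel is
unchanged, and the squared norm is at most
$12\,d\,\E b\,\ln5d\le12\,d\,(\cc(\cs)+1)\ln5d$.

For (c), regard the base kernels as $D$-spherical, and identify $\reals^D$ with
the complex numbers, the quaternions or the octonions. Left multiplication by
$w$ is a matrix $A(w)$ that is linear in $w$ and orthogonal when $\|w\|=1$. Hence
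\[
 \E_sA(u^s)^\top A(v^s)=\sum_i\inner{u,e_i}\inner{v,e_i}A(e_i)^\top A(e_i)
 =\inner{u,v}I\,.
\]
Let $z(\x)=A(w_1^{s_1})\cdots A(w_l^{s_l})e_1\in\sphere^{D-1}$. Averaging over
$s_1,\ldots,s_l$ in turn, as in Lemma~\ref{lem:mul}, and then
using~\eqref{eq:leaves}, we get $\E\inner{z(\x),z(\x')}=k_\cs(\x,\x')$. Now apply
the scheme of Example~\ref{ex:sphere} to $z(\x)$.
\end{proof}

For $d\ge3$ the kernel $k_\cs$ need not have a norm-efficient RFS. Nevertheless,
the phases of our fast features are norm-efficient for a kernel that is, up to a
constant, at least as expressive. Write $\sgn z=z/|z|$, with $\sgn0=1$.

\begin{corollary}[Norm-Efficient Features]
Let $\psi$ be the scheme of Theorem~\ref{thm:main}. Then $\sgn\psi$ is a
norm-efficient RFS for a kernel $k'$ such that
$\|f\|_{\ch_{k'}}\le\sqrt3\,\|f\|_{\ch_{k_\cs}}$ for all $f\in\ch_{k_\cs}$.
\end{corollary}
\begin{proof}
Conjugating the phases $\zeta_r$ conjugates $\psi$, so the kernel $k'$ defined by
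$\sgn\psi$ is real. The linear functional
$a\mapsto\E\varphi(a)\overline{\sgn\varphi(1)}$ is invariant under sign changes,
so it equals $c\,\tau(a)$ with $c=\E|\varphi(1)|$. Replacing $h$ by $hg^{-1}$ then
gives
$\E\varphi(a)\overline{\sgn\varphi(g)}=c\,\tau(g^{-1}a)=c\inner{a,g}$ for all
$g\in G$. By H\"older's inequality,
$1=\E|\varphi(1)|^2\le c^{2/3}(\E|\varphi(1)|^4)^{1/3}$, so $c\ge1/\sqrt3$. For a
finite combination $f$ we therefore have
$f(\x)=\E_\omega\inner{\check f(\omega)/c,\sgn\psi(\omega,\x)}$, and hence
$\|f\|_{\ch_{k'}}\le\|f\|_{\ch_{k_\cs}}/c$. The general case follows by
completeness.
\end{proof}

\section{Analytical evaluation}\label{sec:eval}
We report no experiments. Instead we compare Theorem~\ref{thm:main} with two
lower bounds. Both use the loss $\ell(y',y)=|y'-y|$, with $t=\rho=B=1$.

\paragraph{Comparison with product features.}
We first show that no analysis of \rfss\ could give~\eqref{eq:new}. The reason is
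that a long product of base features is usually exponentially small, an effect
also studied in~\cite{Meyer}. Let $\cs$ have one input, $\sphere^{d-1}$ with the
inner product, and one ReLU node. Its kernel is
$k_\cs(\x,\x')=2\E_{w}\inner{w,\x}_+\inner{w,\x'}_+$ for a standard Gaussian
vector $w$~\cite{ChoSaul,DFS}.

\begin{theorem}\label{thm:slow}
Let $d\ge3$, and generate features for this skeleton by \rfss, from any base RFS.
For all $m,q\ge1$ and $\lambda>0$ there is a distribution $\cd$ on which some
$f^\star\in\ch_{k_\cs}$ with $\|f^\star\|\le1$ has zero risk, while
\[
 \E_\vomega\E_SL_\cd(\hat f_\vomega)\ge\frac{c}{\ln^2(2+q/\lambda)}
\]
for an absolute constant $c>0$.
\end{theorem}
\noindent
Thus \rfss\ needs $q/\lambda\ge\exp(\Omega(\epsilon^{-1/2}))$ to guarantee a small
risk $\epsilon$. With Algorithm~\ref{alg:spin}, it is enough to take $q$ and $m$
of order $\epsilon^{-2}$ and $\lambda$ of order $\epsilon$.

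\begin{proof}
Let $\psi^1$ be the base RFS, $z_j=\psi^1(\omega,e_j)$ and
$\beta(\x)=\E|\psi^1(\omega,\x)|$. Expanding
$\E|\psi^1(\omega,\x)-\sum_jx_jz_j|^2$ shows that, for each $\x$, we have
$\psi^1(\omega,\x)=\sum_jx_jz_j$ almost surely \cite[Lemma~8]{DFGS}.

Let $\x$ be uniform on $\sphere^2\subset\sphere^{d-1}$. The quadratic form
$|\sum_{j\le3}x_jz_j|^2$ has rank at most two and trace
$Z=\sum_{j\le3}|z_j|^2$. The mean of its square root over $\x$ is a concave
symmetric function of its two leading eigenvalues. It is thus at most
$\sqrt{Z/2}\,\E\sqrt{x_1^2+x_2^2}=\frac\pi4\sqrt{Z/2}$. Since $\E Z=3$, some
$\x_0$ has $\beta(\x_0)\le\frac\pi4\sqrt{3/2}<0.97$. Moreover,
$|\beta(\x)-\beta(\x')|\le\|\x-\x'\|$ by Cauchy--Schwarz. If $\x(\theta)$ is a
great circle with $\x(0)=\x_0$, then $\beta(\x(\theta))\le0.98$ for
$0\le\theta\le0.01$.

Fix an integer $D\ge1$ and let $N=2600D$. On the circle, the kernel equals
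$4\E_\alpha\cos_+(\theta-\alpha)\cos_+(\theta'-\alpha)$ for a uniform angle
$\alpha$. Pairing the feature map $2\cos_+(\theta-\alpha)$ with the unit-norm
function $\pm\sqrt2\cos N\alpha$ gives
\[
 f^\star(\x(\theta))=\gamma\cos N\theta\,,\qquad
 \gamma=\frac{2\sqrt2}{\pi(N^2-1)}\,.
\]
This function extends to the sphere with norm at most one. Let $\cd$ be uniform
on the points $\x(j\pi/N)$, $0\le j<8D$, with labels $(-1)^j\gamma$. All these
angles are less than $0.01$, and $f^\star$ has zero risk.

Write $\hat f_\vomega=P+Q$, where $P$ collects the features with at most $D$
factors. Almost surely, $P$ agrees on the support of $\cd$ with a real
trigonometric polynomial of degree at most $D$. Split the support into $4D$
disjoint pairs of consecutive points. The polynomial changes sign at most $2D$
times, so at least $2D$ pairs contain a point where its error is at least
$\gamma$. Hence $L_\cd(P)\ge\gamma/4$.

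Next, $\lambda\|V_S\|_F^2\le L_S^\lambda(0)\le1$. At any point of the support, a
feature with more than $D$ factors has expected modulus at most $0.98^D$. It
follows that $\E|Q|\le\sqrt{q/\lambda}\;0.98^D$ at each such point, so
\[
 \E_\vomega\E_SL_\cd(\hat f_\vomega)\ge\gamma/4-\sqrt{q/\lambda}\;0.98^D\,.
\]
Take $D=\lceil c_0\ln(2+q/\lambda)\rceil$ for a large absolute constant $c_0$.
The right side is then at least $\gamma/8$, which is of order $D^{-2}$.
\end{proof}

\paragraph{The number of features.}
Finally, the term $1/\sqrt q$ in Theorem~\ref{thm:main} cannot be improved,
uniformly over skeletons, by any other embedding or learner. The proof is a
standard count of sign patterns, as in~\cite{BenDavid}.

\begin{theorem}
For every $q$ there is a skeleton $\cs$ over $\sphere^1$ with the following
property. For every random embedding $\Psi:\sphere^1\to\complex^q$ there is a
distribution $\cd$ on which some $f^\star\in\ch_{k_\cs}$ with $\|f^\star\|\le1$
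has zero risk, while
$\E_\Psi\inf_vL_\cd(\inner{v,\Psi})\ge1/(60\sqrt q)$.
\end{theorem}
\begin{proof}
Choose $N=100q$ points on the circle, no two equal or antipodal. Let
$k_\cs(\x,\x')=\inner{\x,\x'}^l$, with $l$ so large that the Gram matrix of these
points has least eigenvalue at least $1/2$. For $y\in\{\pm1\}^N$, let $\cd_y$ be
uniform on the points, with labels $y_j/\sqrt{2N}$. The minimum-norm interpolant
of these labels has norm at most one.

Fix $\Psi$. The functions $\inner{v,\Psi}$ form a real space of dimension at most
$2q$. By Sauer's lemma~\cite[Ch.~6]{SSBD} they realize at most $(50e)^{2q}$ sign
patterns $y'$ on the points. For uniform $y$, Massart's
lemma~\cite[Ch.~26]{SSBD} gives
\[
 \E_y\max_{y'}\inner{y,y'}\le\sqrt{2N\cdot2q\ln(50e)}\le N/2\,.
\]
So the best pattern differs from $y$ at $N/4$ or more points in expectation, and
each such point has loss at least $1/\sqrt{2N}$. Averaging over $\Psi$ and then
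choosing $y$ gives a distribution $\cd_y$ with expected risk at least
$1/(4\sqrt{200q})\ge1/(60\sqrt q)$.
\end{proof}

\end{document}
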